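# Acceleration under Covariate Drift: Two Gradients per Step Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth convex risk when the data distribution changes arbitrarily at every step but stays within a factor $1\pm\delta$ of a reference distribution. Whether acceleration survives depends on how many gradients are evaluated on the same data. With one gradient per step, no first-order method improves on the rate $T^{-1-o(1)}$. This holds for every $\delta>0$, even for logistic regression with exact population gradients. With two gradients per step and $\delta$ below an absolute constant, a new algorithm storing $O(\log T)$ vectors converges at rate $O(T^{-2+O(\delta)}+\sigma^2d/T)$. The loss of order $\delta$ in the exponent is unavoidable with any number of gradients.

## 1 Introduction

Gradient methods are usually analysed on samples from one fixed distribution. Many data streams do not fit this model. Their sources are mixed in changing proportions, their order is not random, or they react to the model being trained. Plain gradient descent is almost indifferent to such changes. If the optimal predictor is fixed and the feature distribution moves by a bounded factor, it keeps its $O(1/T)$ rate.

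The accelerated rate $O(1/T^2)$ of Nesterov (1983) is more delicate, because momentum accumulates gradient errors. For least squares with independent, identically distributed samples, Varre and Flammarion (2022) overcame this difficulty and combined an accelerated bias with the optimal variance $O(\sigma^2d/T)$. They observed that their method matches deterministic acceleration at about the batch size for which the empirical covariance is spectrally close to the true one. They also left the extension to general smooth losses open.

Together these two remarks suggest a question. Is closeness of curvature enough for acceleration, with no independence, no stationarity and no quadratic structure?

We show that it is enough if two gradients of each loss can be evaluated, and that it is not enough if only one can. The second gradient cannot be replaced by a second step, since the data may have changed in between.

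**Contributions.**

- In Section 2, we introduce an accelerated method whose gradient estimate is built from differences measured at all dyadic time scales.
- In Section 3, we prove that it converges at rate $O(T^{-2+174\delta}+\sigma^2d/T)$ for general smooth convex risks. It is fully accelerated when $\delta=O(1/\log T)$.
- In Section 4, we prove that one gradient per step allows no polynomial speed-up over gradient descent whenever $\delta=T^{-o(1)}$. We also show that the tolerance $1/\log T$ is optimal.

### 1.1 Related Work

**Accelerated stochastic approximation.** Acceleration for streaming least squares was developed by Dieuleveut et al. (2017), Jain et al. (2018) and Varre and Flammarion (2022). Chen et al. (2026) treat generalized linear prediction. These works use a fixed data distribution. Here the gradients are biased, and averaging does not remove the bias.

**Inexact and time-varying objectives.** Absolute gradient errors were studied by d'Aspremont (2008) and Devolder et al. (2014). For errors of relative Euclidean size $\alpha$, Vasin and Gasnikov (2026) rule out full acceleration when $\alpha\log\kappa\to\infty$, where $\kappa$ is the condition number. Our Theorem 5 is close in spirit. Errors caused by drift, however, can be much larger than the gradient itself.

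Arbitrary changes prevent acceleration in network averaging (Kovalev et al., 2021). Positive results for changing objectives assume monotone or slow changes (Metelev et al., 2023; Dvinskikh et al., 2026; Kamijima et al., 2026). We bound only the amplitude of the changes. A similar curvature condition appears in statistical preconditioning (Hendrikx et al., 2020), where exact gradients of the target are available.

**Gradient differences and long memory.** Our method borrows several devices:

- anchored differences from SVRG and its streaming version (Johnson and Zhang, 2013; Frostig et al., 2015);
- nested anchors (Zhou et al., 2018), refreshed at random (Kovalev et al., 2020) and organized as in a skip list (Pugh, 1990);
- power-law memory, used by Yarotsky (2025) for stationary quadratic problems;
- repayment of past errors, as in error feedback (Seide et al., 2014).

Simultaneous queries also play a role in non-convex stochastic optimization (Arjevani et al., 2023). To our knowledge, the separation given by Theorems 1 and 4 is new.

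## 2 Setup: Nesterov acceleration with a drifting oracle

Let $f:\mathbb R^d\to\mathbb R$ be convex, with an $L$-Lipschitz gradient and a global minimizer $x_*$. We normalize $f(x_*)=0$, so that $f$ is the excess risk. The algorithm works in a closed convex set $\mathcal X$ containing $x_*$ and the starting point $x_{\rm in}$. The choice $\mathcal X=\mathbb R^d$ is allowed. Bregman divergences are written
$$D_g(u,x)=g(u)-g(x)-\langle\nabla g(x),u-x\rangle,\qquad D=D_f .$$

**Drifting oracle.** In round $s$, the algorithm submits one or several points. The oracle then chooses a differentiable function $f_s$ and returns its gradient at each point. This choice may depend on the submitted points and on the whole past. It may not depend on coins that the algorithm has not yet tossed.

**Assumption 1 (Bounded drift).** For every round $s$ and all $u,x\in\mathcal X$,
$$(1-\delta)D(u,x)\le D_{f_s}(u,x)\le(1+\delta)D(u,x).$$

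**Assumption 2 (Noise at the optimum).** There is a matrix $H\succeq0$ with $f(x)\ge\frac12\|x-x_*\|_H^2$ on $\mathcal X$, such that $\xi_s=\nabla f_s(x_*)$ satisfies
$$\mathbb E[\xi_s\mid\text{past}]=0,\qquad \mathbb E[\xi_s\xi_s^\top\mid\text{past}]\preceq\sigma^2H .$$

**Discussion of assumptions.** The problem is *noiseless* when every $f_s$ is minimized at $x_*$. Assumption 2 then holds with $H=0$ and $\sigma=0$. In general $H$ is unknown to the algorithm and may be arbitrarily ill-conditioned.

The main example is covariate drift in a well-specified model. Let $f(x)=\mathbb E_{a\sim\rho}\,\ell(x;a)$, where each $\ell(\cdot;a)$ is convex and minimized at $x_*$. Let $f_s$ be the risk under a distribution $\rho_s$ with $|d\rho_s/d\rho-1|\le\delta$. The divergences of the losses are nonnegative, so Assumption 1 holds, and the problem is noiseless.

For least squares with covariance $H$, let $f_s$ be the loss on a mini-batch. Assumption 1 says that the batch covariance lies between $(1-\delta)H$ and $(1+\delta)H$. The features may otherwise be arbitrary. Independent centered label noise of variance $v$ gives $\sigma^2\le(1+\delta)v/B$ for batches of size $B$.

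**The algorithm.** The method runs in epochs indexed by $J\ge6$. Epoch $J$ uses $n=2^{J+1}-1$, $\tau=40/n$ and the coefficients
$$w_j=(1+120\delta)^{-j},\qquad \pi_j=1-2^{j-J-1},\qquad \beta_0=\gamma_0=0,\qquad \beta_j=40\delta w_j\quad(j\ge1),$$
$$\gamma_{j+1}=\beta_{j+1}+\frac{w_j+\pi_j\gamma_j}{2\pi_{j+1}}\qquad(0\le j<J).\tag{1}$$

The epoch receives two points $(c,z)$. It first queries $c$ for $2^J$ rounds and stores the average answer $\bar g$. It sets the *anchors* $c_0=\dots=c_{J+1}=c$, the vectors $m_j=v_j=0$ for $0\le j\le J$, and $(y_0,z_0)=(c,z)$. Then, for $t=0,1,\dots$:

1. Set $x_t=(1-\tau)y_t+\tau z_t$.
2. For $j=0,1,\dots,J$, use a new round $s$ to measure
$$\Delta_j=\nabla f_s(x_t)-\nabla f_s(c_{j+1}),$$
and *afterwards* toss a fair coin. At the first tails, set $h=j$ and go to step 3. If all $J+1$ coins are heads, set $h=J+1$ and $N=t$, and end the epoch by returning $(x_N,z_N)$.
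3. For $0\le j\le h$, with $\Delta_{-1}=0$, perform in this order
$$v_j\leftarrow \mathbf 1_{\{j=h\}}w_j\Delta_j+\beta_j\Delta_{j-1}+\gamma_j(\Delta_j-\Delta_{j-1}-m_j),\qquad m_j\leftarrow\mathbf 1_{\{j=h\}}\Delta_j,\qquad c_j\leftarrow x_t.\tag{2}$$
4. With $\Pi_{\mathcal X}$ the Euclidean projection, set
$$g_t=w_{J+1}\bar g+\sum_{j=0}^Jv_j,\qquad z_{t+1}=\Pi_{\mathcal X}\Big(z_t-\frac{g_t}{2L\tau}\Big),\qquad y_{t+1}=(1-\tau)y_t+\tau z_{t+1}.$$

The full method chains the epochs $J=6,\dots,K$, starting from $(x_{\rm in},x_{\rm in})$. Its output $\hat x$ is the first of the two points returned by the last epoch.

Steps 1 and 4 form a standard accelerated iteration (Auslender and Teboulle, 2006; Allen-Zhu and Orecchia, 2017). Without drift or noise, $g_t$ equals $\nabla f(x_t)$.

## 3 Convergence with Two Gradients per Step

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\delta\le10^{-4}$. Let $T\ge640$ and $K=\lfloor\log_2(T/10)\rfloor$. The algorithm submits at most two points per round, stores $O(\log T)$ vectors and uses at most $T$ rounds in expectation. For an absolute constant $C$,*
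$$\mathbb E f(\hat x)\le C\,\frac{L\|x_{\rm in}-x_*\|^2}{T^{\,2-174\delta}}+C\,\frac{\sigma^2d}{T}.$$

The proof is in App. B.1. We have not tried to optimize the constants.

**Corollary 2.** *If in addition $\delta\le1/(174\log T)$, then*
$$\mathbb Ef(\hat x)=O\Big(\frac{L\|x_{\rm in}-x_*\|^2}{T^2}+\frac{\sigma^2d}{T}\Big).$$

**Optimality of the two terms.** The first term of Corollary 2 is optimal even with exact gradients of $f$ (Nesterov, 2004). The second is the minimax rate for least squares (Tsybakov, 2003). A drift of size $O(1/\log T)$ thus costs only a constant factor, even when it is chosen against the algorithm.

**Comparison with Varre and Flammarion (2022).** Theorem 1 has the bias-variance form of their bound. It applies to general smooth convex losses and to non-stationary, adaptively chosen data. In exchange, each round must contain enough data for Assumption 1 to hold. It therefore does not subsume their single-sample rate for stationary least squares.

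## 4 Lower bounds and open questions

In this section, $\mathcal X=\mathbb R^d$, $x_{\rm in}=0$ and the problems are noiseless. We use the span condition of Nesterov (2004) and Varre and Flammarion (2022).

**Definition 3 ($k$-gradient method).** A $k$-gradient method submits at most $k$ points per round. These points, and its output, lie in the span of the gradients received in earlier rounds.

Such a method may be randomized, may use unlimited memory and may even know $f$. Gradient descent, heavy ball and Nesterov's method are one-gradient methods for any choice of parameters. The algorithm of Section 2 is a two-gradient method.

**Theorem 4.** *Let $0<\delta<1$, and let $T\ge2$ and $q\ge1$ be integers. There exist*

- *a well-specified logistic regression problem with feature distribution $\rho$ and $L$-smooth excess risk $f$, and*
- *an oracle returning exact risk gradients under distributions $\rho_s$ with $|d\rho_s/d\rho-1|\le\delta$,*

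*such that the output of every one-gradient method after at most $T$ rounds satisfies, surely,*
$$f(\hat x)\ge\frac1{200}\Big(\frac\delta{1000}\Big)^{2q}\,\frac{L\|x_*\|^2}{T^{1+1/q}}.$$
*The same holds for Huber regression with noiseless labels.*

For $T\ge1000/\delta$, the choice $q=\lceil(\log T/\log(1000/\delta))^{1/2}\rceil$ gives
$$f(\hat x)\ge\frac{L\|x_*\|^2}{200\,T}\exp\Big(-5\sqrt{\log T\,\log(1000/\delta)}\Big).$$
At the drift level of Corollary 2, the best rate is therefore $T^{-1-o(1)}$ with one gradient and $T^{-2}$ with two. The proof, in App. B.2, also covers deterministic methods that leave the span.

The next result is a complement: further gradients cannot remove the loss in the exponent.

**Theorem 5.** *Let $0<\delta<1$ and $T\ge1$. There exist an $L$-smooth convex quadratic $f$ and a fixed sequence of quadratics $f_s$, minimized at $x_*$ and satisfying Assumption 1, with the following property. For every $k$, the output of every $k$-gradient method after at most $T$ rounds satisfies*
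$$f(\hat x)\ge\frac{1-\delta^2}{160}\,\frac{L\|x_*\|^2}{T^{\,2-\frac2\pi\arcsin\delta}}.$$

Let $p_k(\delta)$ be the supremum of the exponents $p$ for which some $k$-gradient method guarantees $\mathbb Ef(\hat x)=O(L\|x_*\|^2/T^p)$ with $T$ rounds in expectation. The guarantee must be uniform over all dimensions and all noiseless problems satisfying Assumption 1.

**Corollary 6.** *For every $0<\delta<1$, we have $p_1(\delta)=1$. For $k\ge2$ and $0<\delta\le10^{-4}$,*
$$2-174\,\delta\le p_k(\delta)\le2-\tfrac2\pi\,\delta .$$

Both statements are proved in App. B.3.

Two questions remain open. First, we do not know whether $p_2(\delta)>1$ for every $\delta<1$. Second, the drift in Theorem 4 reacts to the queries. For a deterministic method it can be fixed in advance, but the theorem does not cover randomized methods facing a drift fixed in advance.

## 5 Proof technique

Nesterov's analysis compares the tangent planes of $f$ at successive iterates. Under drift these planes belong to different functions, and each comparison costs about $\delta f(y_t)$. This cost is paid at every step, whereas the progress per step is only of order $f(y_t)/T$.

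**Affine models.** We replace the tangent planes by affine functions $M_t$ with $\nabla M_t=g_t$, constructed in App. A. Fix an epoch and condition on everything up to the computation of $\bar g$. Let $\bar\xi$ be the average of the $\xi_s$ over the rounds used for $\bar g$. Set
$$w=w_{J+1},\qquad\varsigma=2\bar\xi^\top H^+\bar\xi,\qquad U_{t+1}(u)=M_t(u)+L\|u-x_t\|^2,$$
with the conventions $x_{-1}=c$ and $M_N=0$. Let $\mathcal F_t$ be the history before iteration $t$.

**Dissipation at every scale.** The anchor $c_j$ is about $2^j$ iterations old. The error in $v_j$ involves only the anchors of levels $j$ and $j+1$, and it changes only once every $2^j$ iterations on average. The decreasing weights $w_j$ make the model drop whenever an anchor is refreshed. This drop pays for the errors of the same scale.

**Lemma 7 (Dissipation).** *The following hold.*

*(a) On $\{t\le N\}$, we have $\mathbb E[M_t(y_t)\mid\mathcal F_t]\le U_t(y_t)$.*

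*(b) For $0\le t<N$ and $u\in\mathcal X$, we have $U_{t+1}(u)\ge\frac w4f(x_t)$.*

*(c) We have $0\le U_0(y_0)\le2w(f(c)+\varsigma)$.*

**Cancellation at the optimum.** The models must also be small at $x_*$, where the errors of the different scales could add up. The last term of the update of $v_j$ prevents this. It sums measurements around a triangle, so it vanishes without drift. Recursion (1) makes the total future coefficient of every measurement below level $J$ have mean zero. The oracle answers before the relevant coins are tossed, so its errors cancel in expectation.

**Lemma 8 (Cancellation).** *If $\mathcal X$ is bounded, then*
$$\mathbb E\sum_{t=0}^{N-1}M_t(x_*)\le wn\Big(\frac1{20}D(x_*,c)-\frac14\mathbb ED(x_*,x_N)+\varsigma\Big).$$

These two lemmas give a contraction of the potential
$$\Psi(x)=f(x)+D(x_*,x)=\langle\nabla f(x),x-x_*\rangle .$$

**Lemma 9 (One epoch).** *With $A_J=w_{J+1}(2^{J+1}-1)^2$,*
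$$A_J\,\mathbb E\Psi(x_N)+160L\,\mathbb E\|z_N-x_*\|^2\le\frac{A_J}5\Psi(c)+160L\|z-x_*\|^2+5A_J\varsigma .$$

**The one-gradient lower bound.** The hard instance superposes chains with longer and longer edges. Long edges would let an accelerated method discover distant coordinates quickly. But the logistic loss has a bounded derivative, so each long edge contributes a bounded amount to the gradient. A small reweighting of the finer chains cancels these contributions at any single query point. The method then discovers only one coordinate per round.

## 6 Conclusion

For smooth convex losses, acceleration needs neither stationary data nor unbiased gradients. Curvature that is stable up to a small relative error is enough, provided each loss is differentiated at two points. With a single point, an arbitrarily small covariate drift brings the optimal exponent back to that of gradient descent. It remains to determine $p_2(\delta)$ exactly and to find a version of the algorithm with practical constants.

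## Appendix A. Further Setup and Preliminaries

**Organization.** App. A constructs the affine models. App. B proves Lemma 9 and the main results. App. C proves Lemmas 7 and 8, using only App. A.

### A.1 Coefficients and stopping time

Since $\delta\le10^{-4}$, for $j\ge1$ we have
$$w_{j-1}-w_j=3\beta_j,\qquad w_{j-1}\le1.012\,w_j,\qquad\beta_j\le0.004\,w_j.\tag{3}$$
For $0\le j\le J$ we also have
$$\beta_j\le\gamma_j,\qquad\pi_j\gamma_j\le1.04\,w_j,\qquad w_j+2\gamma_j\le6w_j.\tag{4}$$
The first inequality is immediate from (1). The second follows by induction, because $0.004+1.012\cdot1.02\le1.04$. The third follows from the second and $\pi_j\ge\frac12$.

On $\{t\le N\}$, the points $x_t,y_t,z_t$ are $\mathcal F_t$-measurable and lie in $\mathcal X$. Moreover $\mathbb P(h\ge j\mid\mathcal F_t)=2^{-j}$ for $0\le j\le J+1$. Each iteration thus ends the epoch with probability $1/(n+1)$. For every function $\varphi\ge0$, it follows that
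$$\mathbb E\sum_{t=0}^{N-1}\varphi(x_t)=n\,\mathbb E\varphi(x_N).\tag{5}$$
In particular $\mathbb EN=n$.

### A.2 Affine models

To a measurement $\nabla f_s(x)-\nabla f_s(x')$ we attach the *link*
$$\ell(u)=D_{f_s}(u,x')-D_{f_s}(u,x).$$
This function is affine, and its gradient is the measurement. Its *ideal version* is $\ell^\circ(u)=D(u,x')-D(u,x)$. By Assumption 1, for $u\in\mathcal X$,
$$|\ell(u)-\ell^\circ(u)|\le\delta\big(D(u,x)+D(u,x')\big).\tag{6}$$
Running (2) with links in place of measurements produces affine functions $V_j$ with $\nabla V_j=v_j$.

Let $\bar f$ be the average of the functions used to compute $\bar g$. It also satisfies the inequalities of Assumption 1. Define
$$R(u)=D_{\bar f}(u,x_*)-D_{\bar f}(u,c)+\langle\bar\xi,u-x_*\rangle+\varsigma,\qquad P(u)=R(u)+(1+\delta)D(u,c).$$
The function $R$ is affine with gradient $\bar g$.

By Assumption 2, $\bar\xi$ lies almost surely in the range of $H$. Young's inequality then gives $|\langle\bar\xi,u-x_*\rangle|\le\frac14f(u)+\varsigma$ on $\mathcal X$. Since $D(u,x_*)=f(u)$, we obtain
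$$P(u)\ge\tfrac12f(u),\qquad0\le R(c)\le2f(c)+2\varsigma,\qquad R(x_*)\le\varsigma-(1-\delta)D(x_*,c).\tag{7}$$

The model after iteration $t<N$ is
$$M_t=wR+\sum_{j=0}^JV_j .$$
The initial model is $M_{-1}=wR$.

### A.3 Decomposition of a model

Let $c_j^-$ be the value of $c_j$ before its most recent refresh. If level $j$ has not been refreshed, set $c_j^-=c$. In particular $c_{J+1}=c_{J+1}^-=c$ throughout the epoch. For a fixed $u\in\mathcal X$, write
$$D_j=D(u,c_j),\qquad S_0=D_0,\qquad S_j=D_j+D(u,c_j^-)\quad(1\le j\le J+1),\qquad S_{J+2}=0.$$

**Lemma 10.** *Between iterations, the current model can be written as*
$$M(u)=wP(u)-S_0+\sum_{j=0}^{J+1}W_j,\qquad W_j=\beta_j(D_j+S_j)+E_j,\tag{8}$$
*where*
$$|E_j|\le6\delta w_j(S_j+S_{j+1}).\tag{9}$$
*If the next iteration $t$ refreshes level $j$, the new error satisfies*
$$|E_j'|\le6\delta w_j\big(D(u,x_t)+S_j+S_{j+1}\big),\tag{10}$$
*where $S_j$ and $S_{j+1}$ are evaluated before the refresh.*

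**Proof.** By induction, $m_j$ is either a measurement between the current $c_j$ and $c_{j+1}$, or it is zero and these anchors coincide. The ideal version of $\Delta_j-\Delta_{j-1}-m_j$ in (2) therefore vanishes for $j\ge1$. For $j=0$ its coefficient is zero. Hence the ideal version of $V_j$ is
$$V_j^\circ(u)=w_j(D_{j+1}-D_j)+\beta_j\big(D(u,c_j^-)-D_j\big).$$
This identity remains true until level $j$ is next refreshed, because level $j+1$ is never refreshed without level $j$.

Summing over $j$ and using $w_{j-1}-w_j=3\beta_j$ gives
$$\sum_{j=0}^JV_j^\circ(u)=-S_0+\sum_{j=1}^{J+1}\beta_j(D_j+S_j)+wD(u,c).$$
Thus (8) holds with $E_j=V_j(u)-V_j^\circ(u)$ for $j\le J$, and $E_{J+1}=-\delta wD(u,c)$.

When $V_j$ is written, its links join three points: $x_t$, the old $c_j$ and the old $c_{j+1}$. By (4), the absolute coefficients of the links meeting any one of these points sum to at most $w_j+2\gamma_j\le6w_j$. Together with (6), this gives (10).

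After the refresh, these three points are the new $c_j$, the new $c_j^-$, and one of $c_{j+1},c_{j+1}^-$. For $j=0$ the second point is not used. This gives (9). If $V_j$ has never been written, then $E_j=0$. The case $j=J+1$ is immediate. ∎

## Appendix B. Proof of the main results

### B.1 Proof of Theorem 1

**Proof of Lemma 9.** Suppose first that $\mathcal X$ is bounded. The models are then uniformly bounded on $\mathcal X$. Since $\mathbb EN<\infty$, all the sums below are integrable.

Let $r_t=\|z_t-x_*\|^2$. For $t<N$, the optimality condition of the projection gives
$$M_t(z_{t+1})-M_t(x_*)\le L\tau\big(r_t-r_{t+1}-\|z_{t+1}-z_t\|^2\big).$$
The model $M_t$ is affine and $y_{t+1}-x_t=\tau(z_{t+1}-z_t)$. Therefore
$$U_{t+1}(y_{t+1})\le(1-\tau)M_t(y_t)+\tau M_t(x_*)+L\tau^2(r_t-r_{t+1}).\tag{11}$$

Put $\Sigma=\mathbb E\sum_{t=1}^NU_t(y_t)$. Since $M_N=0$, Lemma 7(a) gives $\mathbb E\sum_{t=0}^{N-1}M_t(y_t)\le U_0(y_0)+\Sigma$. Summing (11) and using $U_0(y_0)\ge0$, we get
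$$\tau\Sigma\le U_0(y_0)+\tau\,\mathbb E\sum_{t=0}^{N-1}M_t(x_*)+L\tau^2(r_0-\mathbb Er_N).$$
By Lemma 7(b) and (5), $\Sigma\ge\frac{wn}4\mathbb Ef(x_N)$. We divide by $\tau wn=40w$ and apply Lemmas 7(c) and 8:
$$\frac14\mathbb E\Psi(x_N)\le\frac1{20}\Psi(c)+\frac{21}{20}\varsigma+\frac{40L}{A_J}(r_0-\mathbb Er_N).$$
Multiplying by $4A_J$ proves the claim.

If $\mathcal X$ is unbounded, intersect it with a ball containing $c$, $z$ and $x_*$. Run the epoch on this set with the same coins. Use the same oracle answers until the two runs differ, and use $f$ afterwards. The epoch is almost surely finite, so the outputs coincide for all large enough radii. Fatou's lemma concludes the proof. ∎

**Chaining the epochs.** By Assumption 2, epoch $J$ has $\mathbb E\varsigma\le2\sigma^2d/2^J$. For $J\ge6$, (3) gives $3A_{J-1}\le A_J\le5A_{J-1}$. The inequalities of Lemma 9 therefore telescope. Since $\Psi(x_{\rm in})\le L\|x_{\rm in}-x_*\|^2$,
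$$A_K\,\mathbb E\Psi(\hat x)\le(A_5+160)L\|x_{\rm in}-x_*\|^2+10\sigma^2d\sum_{J=6}^K\frac{A_J}{2^J}.$$
The last sum is at most $3A_K/2^K$, and $A_5\le63^2$.

We have $T/20<2^K\le T/10$ and $120/\log2<174$. Hence $w_{K+1}\ge T^{-174\delta}$ and $A_K\ge T^{2-174\delta}/400$. As $f\le\Psi$, the risk bound follows.

Epoch $J$ uses $2^J$ rounds for $\bar g$, and then one round per coin toss. The tosses stop at the first run of $J+1$ heads, which takes $2^{J+2}-2$ tosses on average. The expected number of rounds is thus at most $\sum_{J\le K}5\cdot2^J\le T$. Each level stores a constant number of vectors. ∎

### B.2 Proof of Theorem 4

The notation of this subsection and the next is local.

**The loss.** All features $a$ will satisfy $\langle a,x_*\rangle=1$. The excess logistic loss at $a$, averaged over the label, is then $\phi(\langle a,x_*-x\rangle)$, where
$$\phi(r)=\log\frac{1+\mathrm e^{1-r}}{1+\mathrm e}+\frac{\mathrm e}{1+\mathrm e}\,r .$$
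We use only the following properties, which the Huber loss also has. The function $\phi$ is convex, $\phi'$ is $1$-Lipschitz, and
$$\phi(0)=\phi'(0)=0,\qquad|\phi'|\le1,\qquad\phi'(1)\ge\tfrac15,\qquad\phi(1)\ge\tfrac1{10}.$$

**The features.** Let $m=\lceil T^{1/q}\rceil$, $N=m^q$ and $\Lambda=300/\delta$. We work in $\mathbb R^{N+1}$ with basis $e_0,\dots,e_N$, and take $x_*=(1,\dots,1)$.

For $0\le j<q$, the *edges of level $j$* are the intervals $I=[im^j,(i+1)m^j]\subseteq[0,N]$ with $i$ an integer. Set $v_I=e_{(i+1)m^j}-e_{im^j}$.

To draw $a\sim\rho$, choose the level $j$ uniformly. For each edge $I$ of that level, draw an independent variable $\varepsilon_I$. It equals $1$ or $-1$ with probability $1/(2m)$ each, and $0$ otherwise. Then put
$$a=e_N+qm\Lambda^{q-j}\sum_I\varepsilon_Iv_I .$$
We write $\mathbb E_j$ for the expectation given the level.

The risk is $f(x)=\mathbb E\,\phi(\langle a,x_*-x\rangle)$. At each level $\sum_Iv_Iv_I^\top\preceq4\,\mathrm{Id}$. Hence $\mathbb E[aa^\top]\preceq(1+4q^2m\Lambda^{2q})\,\mathrm{Id}$, and $f$ is $L$-smooth with
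$$L=5m(600/\delta)^{2q}.$$
Since $\mathbb Ea=e_N$, Jensen's inequality gives
$$f(x)\ge\phi(1)\ge\tfrac1{10}\qquad\text{whenever }\langle e_N,x\rangle=0.\tag{12}$$

**One coordinate per round.** Let $0\le t<N$ and $x\in\operatorname{span}(e_0,\dots,e_{t-1})$. We construct an admissible reweighting whose gradient at $x$ lies in $\operatorname{span}(e_0,\dots,e_t)$.

Set $\psi=\phi'(\langle a,x_*-x\rangle)$, so that $-\nabla f(x)=\mathbb E[\psi a]$. Given the level, the argument of $\phi'$ is $1$ plus a symmetric random variable. Thus $\psi\ge\frac15$ with probability at least $\frac12$, and
$$\mathbb E_j[\psi^2]\ge\tfrac1{50}.$$

Let $r_j=m^j\lceil t/m^j\rceil$ for $j<q$, and $r_q=N$. Then $t=r_0\le r_1\le\dots\le r_q$. Call an edge *ahead* if its left endpoint is at least $t$. Such an edge has $\langle v_I,x_*-x\rangle=0$. So $\psi$ does not depend on $\varepsilon_I$, and $\mathbb E_j[\psi\varepsilon_I]=0$.

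Among the other edges of level $j$, at most one has an endpoint beyond $t$, and that endpoint is $r_j$. For every edge, $|\mathbb E_j[\psi\varepsilon_I]|\le1/m$. Consequently
$$\mathbb E[\psi a]\in\sum_{j=1}^qF_je_{r_j}+\operatorname{span}(e_0,\dots,e_t),\qquad|F_j|\le\Lambda^{q-j},\tag{13}$$
where $F_q=\mathbb E\psi$ comes from the term $e_N$ of the feature.

Let $\mathcal I_j$ be the set of edges of level $j$ contained in $[r_j,r_{j+1}]$. These edges are ahead, and there are at most $m$ of them. Their vectors sum to $e_{r_{j+1}}-e_{r_j}$. Put
$$Z_j=\operatorname{sign}\sum_{I\in\mathcal I_j}\varepsilon_I,\qquad\operatorname{sign}0=0 .$$
Given the level $j$, the variable $Z_j$ is centered. It is independent of $\psi$ and of the variables $\varepsilon_I$ with $I\notin\mathcal I_j$, taken jointly.

For $I\in\mathcal I_j$, let $Y$ be the sum of the other variables indexed by $\mathcal I_j$. Then
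$$\mathbb E_j[Z_j\varepsilon_I]=\frac{\mathbb E_j[\operatorname{sign}(Y+1)-\operatorname{sign}(Y-1)]}{2m}\ge\frac{(1-1/m)^{m-1}}m\ge\frac1{3m},$$
and this value does not depend on $I$. It follows that
$$\frac1q\mathbb E_j[Z_j\psi^2a]=\lambda_j(e_{r_{j+1}}-e_{r_j})\qquad\text{with}\quad\lambda_j\ge\frac{\Lambda^{q-j}}{150}.$$
If $\mathcal I_j$ is empty, both sides vanish and we take $\lambda_j=\Lambda^{q-j}$.

Define $\omega_j=\lambda_j^{-1}\sum_{i>j}F_i$. Since $\sum_{i>j}|F_i|\le2\Lambda^{q-j-1}$, we have $|\omega_j|\le300/\Lambda=\delta$.

On level $j$, use the weight $\varrho=1-\omega_jZ_j\psi$. It has mean one and lies in $[1-\delta,1+\delta]$. Hence $d\rho_s/d\rho=\mathbb E[\varrho\mid a]$ defines an admissible distribution. Its risk $f_s$ satisfies
$$-\nabla f_s(x)=\mathbb E[\psi a]-\sum_{j=0}^{q-1}\Big(\sum_{i>j}F_i\Big)(e_{r_{j+1}}-e_{r_j})=\mathbb E[\psi a]-\sum_{i=1}^qF_i(e_{r_i}-e_t).$$
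By (13), this vector lies in $\operatorname{span}(e_0,\dots,e_t)$.

**Conclusion.** By induction, the output after at most $T\le N$ rounds lies in $\operatorname{span}(e_0,\dots,e_{T-1})$. By (12), its risk is at least $1/10$. Moreover $m\le2T^{1/q}$ and $\|x_*\|^2=N+1\le2^{q+1}T$. Thus
$$L\|x_*\|^2\le20\,(1000/\delta)^{2q}\,T^{1+1/q},$$
which proves the theorem.

For a deterministic method that leaves the span, we use the resisting rotation of Nemirovski and Yudin (1983) in dimension $N+T+2$. After query number $t+1$, choose the unit vector $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to all queries so far. At the end, choose the remaining basis vectors orthogonal to the earlier ones, to all queries and to the output. Each answer depends only on vectors already chosen, so the same argument applies. ∎

### B.3 Proofs of Theorem 5 and Corollary 6

**An angle estimate.** This step is the classical argument of Helson and Szegő (1960). Let $\vartheta=\arcsin\delta$, $\alpha=2\vartheta/\pi$ and $\nu=1-1/(2T)$. Identify a finite real sequence $v$ with the polynomial $v(\zeta)=\sum_{i\ge1}v_i\zeta^i$. Define
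$$\|v\|_Q^2=\int|v(\zeta)|^2\,|1-\nu\zeta|^{-\alpha},$$
where integrals are taken for the uniform probability on the unit circle.

Let $v$ be supported on $\{i\le s\}$ and $v'$ on $\{i>s\}$. On the circle, $v'\bar v$ is a polynomial without constant term. Therefore $\int v'\bar v\,(1-\nu\zeta)^{-\alpha}=0$.

Write $(1-\nu\zeta)^{-\alpha}=|1-\nu\zeta|^{-\alpha}\mathrm e^{\mathrm i\varphi}$, where $|\varphi|\le\vartheta$. Then $|1-\cos\vartheta\,\mathrm e^{\mathrm i\varphi}|\le\sin\vartheta=\delta$. By Cauchy–Schwarz,
$$|\langle v,v'\rangle_Q|=\Big|\int v'\bar v\,|1-\nu\zeta|^{-\alpha}\big(1-\cos\vartheta\,\mathrm e^{\mathrm i\varphi}\big)\Big|\le\delta\|v\|_Q\|v'\|_Q.\tag{14}$$

**The instance.** We work in $\mathbb R^{2T}$. Let $Q_s$ be the matrix $Q$ with the entries coupling $\{i\le s\}$ to $\{i>s\}$ set to zero. By (14), $(1-\delta)Q_s\preceq Q\preceq(1+\delta)Q_s$. Hence
$$(1-\delta)Q\preceq(1-\delta^2)Q_s\preceq(1+\delta)Q .$$
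Let $(Bx)_1=x_1$ and $(Bx)_i=x_i-\nu x_{i-1}$ for $i\ge2$. Define
$$f(x)=\tfrac12\|Bx-e_1\|_Q^2,\qquad f_s(x)=\tfrac{1-\delta^2}2\|Bx-e_1\|_{Q_s}^2\quad(1\le s\le T).$$
These functions satisfy Assumption 1. They are all minimized at $x_*=(1,\nu,\dots,\nu^{2T-1})$.

We have $(1-\nu\zeta)x(\zeta)=(Bx)(\zeta)-\nu x_{2T}\zeta^{2T+1}$. By (14),
$$(1-\delta^2)\|Bx\|_Q^2\le\int|x|^2|1-\nu\zeta|^{2-\alpha}\le4\|x\|^2,$$
so we may take $L=4/(1-\delta^2)$.

The entries of $x$ are the first Taylor coefficients of $(Bx)(\zeta)/(1-\nu\zeta)$. Parseval's identity then gives $\|x\|^2\le(2T)^{2-\alpha}\|Bx\|_Q^2$.

If $x$ is supported on $\{i<s\}$, then $\nabla f_s(x)$ is supported on $\{i\le s\}$. For every $k$, the output is therefore supported on $\{i\le T\}$. Since $\nu^{2T}\ge\frac14$,
$$f(\hat x)\ge\frac{\|\hat x-x_*\|^2}{2(2T)^{2-\alpha}}\ge\frac{\nu^{2T}}{1+\nu^{2T}}\cdot\frac{\|x_*\|^2}{8T^{2-\alpha}}\ge\frac{\|x_*\|^2}{40\,T^{2-\alpha}}.$$
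This proves Theorem 5. ∎

**Proof of Corollary 6.** A method using at most $T$ rounds in expectation stops within $2T$ rounds with probability at least $\frac12$. Apply Theorems 4 and 5 at horizon $2T$, and answer with $f$ in later rounds. This gives $p_1\le1+1/q$ for every $q$, and $p_k\le2-\frac2\pi\delta$. Theorem 1 gives $p_k\ge2-174\delta$ for $k\ge2$.

For $p_1\ge1$, run gradient descent with step $\eta=1/((1+\delta)L)$. Co-coercivity of $\nabla f_s$ and Assumption 1 give
$$\|x_{s+1}-x_*\|^2\le\|x_s-x_*\|^2-\eta(1-\delta)f(x_s).$$
The averaged iterate thus has risk at most $\frac{1+\delta}{1-\delta}L\|x_*\|^2/T$. ∎

## Appendix C. Dissipation and Cancellation

### C.1 Proof of Lemma 7

**(a)** Apply Lemma 10 to $M_{t-1}$ at $u=y_t$, and write $X=D(y_t,x_t)$. Primes denote values after iteration $t$. If the epoch ends at this iteration, every term of (8) is replaced by zero.

The term $W_j$ changes only when $h\ge j$. If $j\le h\le J$, the new anchors are $c_j'=x_t$ and $(c_j^-)'=c_j$. By (10),
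$$W_j'\le\beta_j(2X+D_j)+6\delta w_j(X+S_j+S_{j+1}).$$
The right side is nonnegative, so the bound also holds when $h=J+1$. Combining it with (9), on $\{h\ge j\}$ we have
$$W_j'-W_j\le-\beta_jS_j+12\delta w_j(S_j+S_{j+1})+(2\beta_j+6\delta w_j)X .$$
This upper bound is $\mathcal F_t$-measurable, whatever the oracle answers.

The term $wP(y_t)$ is nonnegative, so it cannot increase. The term $-S_0$ becomes $-X$ unless the epoch ends. Therefore
$$\mathbb E[M_t(y_t)\mid\mathcal F_t]-M_{t-1}(y_t)\le S_0-\frac n{n+1}X+\sum_{j=0}^{J+1}2^{-j}\Big(-\beta_jS_j+12\delta w_j(S_j+S_{j+1})+86\delta X\Big).$$

We collect the coefficients on the right side.

- For $1\le j\le J+1$, the coefficient of $S_j$ is $2^{-j}\delta(-40w_j+12w_j+24w_{j-1})$. It is nonpositive by (3).
- The coefficient of $X$ is at most $-\frac12+172\delta$, which is negative.
- The remaining term is $(1+12\delta)S_0$. Since $c_0=x_{t-1}$, it is at most $L\|y_t-x_{t-1}\|^2$.

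This proves (a).

**(b)** For $j\ge1$, (3) gives $\beta_j\ge6\delta(w_j+w_{j-1})$. By (7), (8) and (9),
$$M_t(u)\ge\frac w2f(u)-(1+6\delta)D(u,x_t).$$
Since $w\le1$ and $D(u,x_t)\le\frac L2\|u-x_t\|^2$, we obtain
$$U_{t+1}(u)\ge\frac w4\big(2f(u)+L\|u-x_t\|^2\big).$$
Smoothness and $\|\nabla f(u)\|^2\le2Lf(u)$ give $f(x_t)\le2f(u)+L\|u-x_t\|^2$. This proves (b).

**(c)** We have $U_0(y_0)=wR(c)$, so the claim follows from (7). ∎

### C.2 Proof of Lemma 8

The sum $\sum_{t=0}^{N-1}(M_t-wR)$ is a linear combination of the measured links. Its coefficients depend only on the coins.

Consider a link of level $j$, that is, one attached to a measurement $\Delta_j$. Condition on the history up to and including its measurement. The link is then fixed, and all later coins are independent and fair. We use two facts.

- An iteration that reaches level $j$ does not end the epoch with probability $\pi_j$.
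- Once written, $V_j$ stays in the model until the next iteration with $h\ge j$. It therefore appears in $2^j$ models on average, independently of earlier coins.

According to (2), the link is used in four ways.

| Use | Probability | Coefficient | Mean duration |
|---|---|---|---|
| In $V_j$ now, if $h=j$ | $1/2$ | $w_j$ | $2^j$ |
| In $V_j$ now, if $h\le J$ | $\pi_j$ | $\gamma_j$ | $2^j$ |
| Stored as $m_j$, then used in the next $V_j$ | $\pi_j/2$ | $-\gamma_j$ | $2^j$ |
| In $V_{j+1}$ now, if $j<h\le J$ | $\pi_{j+1}/2$ | $\beta_{j+1}-\gamma_{j+1}$ | $2^{j+1}$ |

For $j<J$, the conditional mean of its total coefficient is thus
$$2^j\Big(\frac{w_j+\pi_j\gamma_j}2-\pi_{j+1}(\gamma_{j+1}-\beta_{j+1})\Big)=0,$$
by (1). For $j=J$ the last use does not occur, and the mean is $2^{J-1}(w_J+\pi_J\gamma_J)$.

We may sum these conditional expectations over all links. Indeed, links are uniformly bounded on $\mathcal X$, their number has finite mean, and their total absolute coefficients have bounded conditional means. Only the links of level $J$ remain.

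A link of level $J$ joins $x_t$ to $c$. Its value at $x_*$ is at most $(1+\delta)D(x_*,c)-(1-\delta)D(x_*,x_t)$. It is followed by one fair coin, and heads ends the epoch at $x_t$. So, for bounded $\varphi$, the expected sum of $\varphi(x_t)$ over these links is $2\,\mathbb E\varphi(x_N)$.

Set $\mu=2^J(w_J+\pi_J\gamma_J)/(wn)$. Adding the contribution $wnR(x_*)$ and using (7), we obtain
$$\frac1{wn}\mathbb E\sum_{t=0}^{N-1}M_t(x_*)\le\big(\mu(1+\delta)-(1-\delta)\big)D(x_*,c)-\mu(1-\delta)\,\mathbb ED(x_*,x_N)+\varsigma .$$
By (3), (4) and $J\ge6$,
$$\tfrac12\le\mu\le1.012\cdot1.02\cdot\tfrac{128}{127}\le1.041 .$$
Hence $\mu(1+\delta)-(1-\delta)\le\frac1{20}$ and $\mu(1-\delta)\ge\frac14$, which proves the lemma. ∎
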